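# Total-Variation Stopping of String-Averaging EM: Minimax $L^1$ Reconstruction of Positive BV Images under Smooth Blur

Claude

*Autonomous unpublished manuscript*

**Abstract.** Helou et al. proposed stopping their String-Averaging Expectation-Maximization (SAEM) algorithm by inspecting the total variation of its iterates. We prove that a rule of this kind is statistically optimal. The image is planar, periodic, of bounded variation (BV), and bounded above and away from zero, with arbitrary contrast and edge geometry. The data are finely binned Poisson counts from a scanner that smooths by $\gamma>25$ derivatives and satisfies a locality condition. We verify these conditions for time-of-flight tomography with a sufficiently smooth Matérn blur. The algorithm is classical EM, or SAEM with arbitrary strings and small diminishing relaxation. At count level $N$, the selected iterate attains the minimax $L^1$ rate $N^{-1/(2\gamma+4)}$ in probability. If the image has an edge, the stopping criterion is comparable to the unknown error at every iteration of the search window.

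## 1. Introduction

The EM algorithm [2] is the standard route to maximum likelihood in Emission Tomography (ET). Its row-action version, RAMLA [3], treats one equation at a time. The SAEM algorithm of Helou et al. [1] runs RAMLA along several strings of equations and averages the end-points.

None of these methods is run to convergence, because late iterates fit the noise. What matters in practice is how good an early iterate can be, and how to recognize it without knowing the object. In [1], reconstructions of piecewise constant objects were assessed by plotting their Total Variation (TV) against their likelihood. That paper closes by proposing to derive from such plots an a posteriori stopping rule like the L-curve [4].

In this article we give a TV-based rule and prove it optimal. Let $t_k$ be the effective number of EM iterations performed in $k$ cycles, and let $\gamma$ be the smoothing order of the scanner. The rule selects, within an explicit window, the iterate that minimizes
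$$J_k=t_k^{-1/(2\gamma)}\bigl(1+TV(x^k)\bigr).$$
It therefore pairs TV with the iteration count instead of the likelihood value. With probability tending to one:

- The selected iterate attains the minimax $L^1$ rate over BV balls, with no logarithmic loss and no knowledge of the radius.
- If the true image $f$ has an edge, then $\|x^k-f\|_1$ and $J_k$ agree throughout the window, up to constants depending on $f$.

These statements require a periodic planar image bounded above and away from zero, fine detector bins, a scanner with $\gamma>25$ satisfying a locality condition, and either classical EM or small diminishing relaxation.

The difficulty lies at the edges. There the error never becomes uniformly small, so the iteration cannot be linearized around the truth. EM also overshoots [5], so no maximum principle is available. Our main step shows that the continuous-time form of the iteration nevertheless remains bounded in $L^\infty$ and in BV for all times, whatever the contrast.

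Section 2 describes the model and earlier work. Section 3 gives the algorithm and the rule, and Section 4 the proofs. Section 5 verifies the hypotheses for two scanners, and Section 6 concludes.

## 2. ET image reconstruction: the model and related works

The image is a function $f$ on $\mathbb T^2=\mathbb R^2/\mathbb Z^2$ with
$$\Gamma^{-1}\le f\le\Gamma,\qquad V:=TV(f)<\infty, \tag{1}$$
where $\Gamma>1$ is arbitrary. Detections lie in $\mathbb T^3$ (an angle and a position). They form a Poisson process of intensity $Ng$, where
$$g=Kf,\qquad Kp(y)=\int\kappa(y,z)p(z)\,dz .$$

The detector is divided into $m$ bins of volume $1/m$ and diameter at most $1/N$. Let $Nb_i$ be the count in bin $i$, and let $a^i(z)$ be the integral of $\kappa(\cdot,z)$ over that bin. The normalized negative log-likelihood is
$$\mathcal L(x)=\sum_{i=1}^m\bigl(\langle a^i,x\rangle-b_i\log\langle a^i,x\rangle\bigr).$$

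**Condition A.** For some $\gamma>25$ we have $\|Kp\|_2\asymp\|p\|_{H^{-\gamma}}$. The kernel $\kappa$ is strictly positive, is of class $C^M$ with $M\ge2\gamma/3$, and satisfies $\int\kappa(y,z)\,dy=1$.

The Fisher information $G=K^*g^{-1}K$ is then an isomorphism from $H^{-\gamma}$ to $H^\gamma$. Put
$$\mathcal A(p,q)=\langle G^{-1}p,q\rangle,\qquad \|p\|_{s,L}=\|(L^{-2}-\Delta)^{s/2}p\|_2 .$$
The next condition says that $G^{-1}$ is close to a local operator.

**Condition B.** There are symmetric bilinear forms $\mathcal A_L$, $0<L\le1$, with $\mathcal A_1=\mathcal A$, such that, uniformly in $L$ and in $f$ satisfying (1):

1. $\mathcal A_L(p,p)\asymp\|p\|_{\gamma,L}^2$;
2. $\mathcal A_L(p,q)=0$ if the supports of $p$ and $q$ are more than $L$ apart;
3. $|(\mathcal A-\mathcal A_L)(p,q)|\le CL^{-25}\|p\|_{\gamma-25,L}\|q\|_{\gamma,L}$.

Stopping rules for EM have been based on hypothesis tests [6], on statistical optimality conditions [7], and on predictive risk [8]. Convergence and stability of EM and its block versions in function spaces are studied in [9, 10]. Superiorized SAEM [11] lowers the TV by modifying the iteration. To our knowledge, none of these works gives a rate for the image error or bounds the TV of unmodified iterates.

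Rates in entropy are known for the entropic Landweber method [12] and for entropy regularization [13]. Such estimates do not give the sharp $L^1$ rate at an edge. At resolution $h$ the Kullback–Leibler error is of order $h$, and Pinsker's inequality returns $h^{1/2}$ instead of $h$.

The closest statistical result is due to del Álamo and Munk [14]. In a white noise model, they attain the minimax rate over BV, up to a logarithm, with an estimator that minimizes TV explicitly. The rate itself is therefore known. Our contribution is that unpenalized EM-type iterations attain it, and that their TV reveals when they do.

## 3. The string-averaging scheme and its stopping rule

### 3.1 The algorithm

We use the scaling, equal weights and uniform starting image of [1]. Write
$$\pi_i(x)=a^i\Bigl(\frac{b_i}{\langle a^i,x\rangle}-1\Bigr),\qquad \pi=\sum_i\pi_i,\qquad \bar b=\sum_ib_i.$$

**Algorithm 3.1 (SAEM [1]).**

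*Initialization.* Set $x^0\equiv\bar b$.

*Iterative step.* Partition the bins into $T$ ordered strings, which may change with $k$.

(i) Starting from $x^k$, apply $x\mapsto x(1+\lambda_k\pi_i(x))$ successively along each string.

(ii) Let $x^{k+1}$ be the mean of the $T$ end-points.

RAMLA is the case $T=1$. Classical EM is the case of $T=m$ singleton strings with $\lambda_k=m$. Define
$$\tau_k=\frac{\lambda_k}T,\qquad t_k=1+\sum_{j<k}\tau_j,\qquad h_k=t_k^{-1/(2\gamma)},\qquad \eta_k=N^{-1/2}h_k^{-\gamma-1}.$$
We shall see that $h_k$ is the resolution of $x^k$ and $\eta_k$ its noise level.

**Condition C.** Either the algorithm is classical EM, or $0<\lambda_k\le\frac12$, $\sum_k\lambda_k=\infty$, and $\lambda_kt_k\le S$ for a constant $S$.

The last inequality holds for every $T$ if $(\lambda_k)$ is nonincreasing and square-summable, with $S=\frac12+\sum\lambda_k^2$.

### 3.2 The stopping rule

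**Definition 3.2.** Let $h_*=N^{-2/(4\gamma+7)}$. Call $k$ *admissible* if $h_k\ge h_*$. The stopping index $\hat k$ minimizes $J_k=h_k(1+TV(x^k))$ over the admissible $k$.

The product form is modelled on Regińska's version of the L-curve criterion [15]. The rule uses neither $V$ nor $\Gamma$. Since $N^{-1/2}=h_*^{\gamma+7/4}$, admissible indices satisfy
$$\eta_kh_k^{-1/2}\le h_*^{1/4},\qquad \eta_k^3h_k^{-2}\le h_*^{1/4}. \tag{2}$$

## 4. Theoretical justification

We assume (1) and Conditions A–C throughout. Unless stated otherwise, constants depend only on the scanner, $\Gamma$ and $S$. In particular, they do not depend on $V$, $N$, $T$ or the strings. We write $\mathrm{kl}(p,q)=p\log(p/q)-p+q$.

Fix a smooth bump $\theta\ge0$ of integral one, supported in the unit disc, and put $\theta_L=L^{-2}\theta(\cdot/L)$. We first study the flow
$$\dot u=G(f-e^u),\qquad u(0)=\theta_1*\log f. \tag{3}$$
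We then show that $\log x^k$ differs from $u(t_k)$ essentially by noise.

### 4.1 Uniform bounds for the flow

We approximate (3) by flows of finite range and compare consecutive ranges. The exponential weights come from Combes and Thomas [16]. The comparison of energy flux with dissipation is in the spirit of Gallay and Slijepčević [17].

Fix $0<h\le1$. Measure length in units of $h$ and time in units of $h^{-2\gamma}$, and multiply the forms by $h^{2\gamma-2}$. The torus now has side $R=1/h$, the variation of $f$ is $V/h$, and Condition B holds for $L\le R$ with unchanged constants.

For each $L=R2^{-j}\ge1$, the *flow of level $L$* is defined on $0\le t\le1$ by
$$\mathcal A_L(\dot u,\psi)=\int(f-e^u)\psi\quad(\psi\in H^\gamma),\qquad u(0)=\theta_L*\log f. \tag{4}$$
Level $R$ is the flow (3). Write $x=e^u$, $v=\dot u$ and $\bar t=t+L^{-2\gamma}$. Equation (4) is a smooth differential equation in the algebra $H^\gamma$. Its solution is global because $\frac d{dt}\int\mathrm{kl}(f,x)=-\mathcal A_L(v,v)$.

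Tile the torus by squares $Q$ of side $L$ and centre $z_Q$. Let $\chi_Q$ be a smooth partition of unity at scale $L$, supported in the doubled squares. Write $Q\sim Q'$ if $|z_Q-z_{Q'}|\le8L$, and set
$$|p|_Q=\|\chi_Qp\|_{\gamma,L},\qquad [p]_z^2=\sum_{|z_Q-z|\le8L}|p|_Q^2 .$$
For $r\ge L$ define the weight $\phi_{r,z}=\exp(-\theta_r*\operatorname{dist}(\cdot,z)/r)$. It is at most $1$ and comparable to $e^{-\operatorname{dist}(\cdot,z)/r}$. The derivatives of order $j\ge1$ of its logarithm are $O(r^{-j})$.

**Lemma 4.1.** *Let $\phi$ be $\phi_{r,z}$, its square or its cube, and put $\phi_Q=\phi(z_Q)$. For $0\le s\le\gamma$ and $\mathcal A'\in\{\mathcal A_L,\mathcal A_{2L}\}$,*
$$\|\phi p\|_{s,L}^2\asymp\sum_Q\phi_Q^2\|\chi_Qp\|_{s,L}^2, \tag{5}$$
$$|\mathcal A'(p,\phi^2q)-\mathcal A'(\phi p,\phi q)|\lesssim\frac Lr\sum_{Q\sim Q'}\phi_Q^2|p|_Q|q|_{Q'}, \tag{6}$$
$$|(\mathcal A_L-\mathcal A_{2L})(p,\phi^2q)|\lesssim L^{-25}\|\phi p\|_{\gamma-25,L}\|\phi q\|_{\gamma,L}. \tag{7}$$
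*The sum in (6), without the factor $L/r$, also bounds $|\mathcal A'(\phi p,\phi q)|$ up to a constant.*

*Proof.* We have $\|p\|_{s,L}^2\asymp\sum_Q\|\chi_Qp\|_{s,L}^2$. Multiplication by a function $\psi$ has norm $\lesssim\max_{j\le\gamma+1}L^j\|\nabla^j\psi\|_\infty$. Both facts follow from the Leibniz rule for integer $s$, and by interpolation otherwise.

Within distance $10L$ of $z_Q$, the function $\phi/\phi_Q-1$ and its scaled derivatives are $O(L/r)$. This gives (5). For the other claims, expand $p$ and $q$ in the partition of unity. Only pairs $Q\sim Q'$ contribute. In each such pair, compare $\phi$ with the constant $\phi_Q$ and use Condition B. ∎

The left side of (6) is thus at most $\epsilon\,\mathcal A'(\phi p,\phi p)^{1/2}\mathcal A'(\phi q,\phi q)^{1/2}$, where $\epsilon=CL/r$. Fix $r_0=C_0L$ so that $\epsilon\le\frac12$ for $r\ge r_0$. For such weights define
$$Y[\phi]=\mathcal A_L(\phi v,\phi v),\qquad P[\phi]=\int\phi^2xv^2,\qquad Z[\phi]=\mathcal A_L(\phi\dot v,\phi\dot v).$$

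Let $o_Q$ be the $L^2$ distance from $\log f$ to the constants on the square of side $7L$ centred at $z_Q$, with $f$ extended periodically. By (1) and the planar Sobolev–Poincaré inequality for BV functions,
$$o_Q\lesssim L,\qquad \sum_Qo_Q\lesssim V/h. \tag{8}$$
Put $\omega^2=\sum_Q\phi_Q^2o_Q^2$, so that $\omega\lesssim r$.

Testing (4) with $\phi^2v$ gives $\frac d{dt}\int\phi^2\mathrm{kl}(f,x)\le-Y/2$. At $t=0$ it also gives $Y\lesssim\omega\|\phi v\|_2\lesssim\omega L^\gamma Y^{1/2}$. Hence
$$\int_0^1Y\,dt+(\bar tY+\bar t^2P)\big|_{t=0}\lesssim\omega^2. \tag{9}$$
The time derivative of (4) is $\mathcal A_L(\dot v,\psi)=-\int xv\psi$. Testing it with $\phi^2v$ and with $\phi^2\dot v$ gives
$$\dot Y=-2P+\mathcal C,\qquad \dot P\le\int\phi^2x|v|^3-Z. \tag{10}$$
Here the flux $\mathcal C$ is bounded by (6) with $(p,q)=(\dot v,v)$. In particular, $|\mathcal C|\le2\epsilon\sqrt{YZ}$.

We have no pointwise lower bound on $x$ yet. The next lemma replaces it by a lower bound on local averages.

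**Lemma 4.2.** *At any time, for every point $z$ and every $p\in H^\gamma$,*
$$|p(z)|\lesssim(1+[v]_z)[p]_z+\Bigl(\int_{B_L(z)}xp^2\Bigr)^{1/2}. \tag{11}$$
*If primes denote the flow of level $2L$ and $w=u'-u$, then*
$$|w(z)|+|\nabla w(z)|\lesssim(1+[v]_z+[v']_z)[w]_z+\Bigl(\int_{B_L(z)}\mathrm{kl}(x,x')\Bigr)^{1/2}. \tag{12}$$

*Proof.* Let $\ell=C_1(1+[v]_z)^{1/(\gamma+1)}$ with $C_1$ large. For (12), add $[v']_z$ inside the parentheses and take $p=w$. If $\ell>L/4$, both claims follow from the Sobolev inequality $|p(z)|+L|\nabla p(z)|\lesssim L^{\gamma-1}[p]_z$.

Otherwise let $B=B_\ell(z)$. The Bramble–Hilbert lemma gives a polynomial $q$ of degree less than $\gamma$ with
$$|p-q|+\ell|\nabla(p-q)|\lesssim\ell^{\gamma-1}[p]_z\quad\text{on }B.$$
If $\psi$ is supported in $B$ and $|\nabla^j\psi|\lesssim\ell^{-2-j}$, then (4) yields
$$\Bigl|\int(f-x)\psi\Bigr|\lesssim[v]_z\,\ell^{-\gamma-1}\le C_1^{-\gamma-1}. \tag{13}$$

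Apply (13) to $\psi_0=\theta_\ell(\cdot-z)$ and to $\psi_0q^2/\sup_Bq^2$. We have $\int\psi_0fq^2\gtrsim\sup_Bq^2$. For large $C_1$ it follows that $\int\psi_0x\lesssim1$ and
$$\sup_Bq^2\lesssim\int\psi_0xq^2\lesssim\int_Bxp^2+\ell^{2\gamma-2}[p]_z^2 .$$
This proves (11).

For (12), let $B'\subset B$ be any disc of radius $c\ell$, and let $\psi$ be its bump of integral one. By (13) and its analogue for $x'$, both $\int\psi x$ and $\int\psi x'$ are comparable to $1$. Their ratio equals $e^{w(z')}$ for some $z'\in B'$. Joint convexity of $\mathrm{kl}$ gives
$$w(z')^2\lesssim\mathrm{kl}\Bigl(\int\psi x,\int\psi x'\Bigr)\le\int\psi\,\mathrm{kl}(x,x').$$
Choose $c$ small, before choosing $C_1$. Markov's inequality for polynomials then bounds $\sup_B(|q|+\ell|\nabla q|)$ by a constant times the supremum of $|q(z')|$ over these points. This proves (12). ∎

The essential point of the next estimate is that its exponent does not grow with $\gamma$.

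**Proposition 4.3.** *For all $z$ and $0\le t\le1$, we have $\bar t\|v\|_\infty+\bar t[v]_z^2\lesssim L^6$.*

*Proof.* We first bound the local flux by the local dissipation. Take $\phi=\phi_{r_0,z}$ and define the finite numbers
$$D_z=1+\int_0^1\bar tP[\phi]\,dt,\qquad \Theta_z=1+\sup_t\bar t\|\phi^4v\|_\infty,\qquad M_z^2=L^2+\Theta_zD_z .$$
We have $\int\phi^6x|v|^3\le\|\phi^4v\|_\infty P[\phi]$. Hence (9) and (10), for the weight $\phi^3$, give
$$\sup_t\bar t^2P[\phi^3]+\int_0^1\bar t^2Z[\phi^3]\,dt\lesssim M_z^2 .$$
By (9) and the Cauchy–Schwarz inequality,
$$F_z:=\int_0^1\bar t\sqrt{Y[\phi]Z[\phi^3]}\,dt\lesssim LM_z .$$
Lemma 4.1 gives $\dot Y[\phi^2]\lesssim\sqrt{Y[\phi]Z[\phi^3]}$, so $\sup_t\bar tY[\phi^2]\lesssim LM_z$.

Apply (11) to $p=v$ at a point $z'$, and multiply by $\bar t\phi^4(z')$. This yields
$$\Theta_z\lesssim1+\sup_{t,z'}\bar t\phi^4(z')[v]_{z'}^2+M_z\lesssim LM_z. \tag{14}$$
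Thus $M_z^2\lesssim L^2+LM_zD_z$. Consequently $M_z\lesssim LD_z$, and
$$F_z\lesssim L^2D_z. \tag{15}$$

Now take the wider weight $\phi=\phi_{r,z}$ with $r=C_2L^3\ge2r_0$. It satisfies $\sum_Q\phi_Q^2\phi_{r_0,z_Q}^2\lesssim\phi^2$. Integrate $\frac d{dt}(\bar tY)$, using (6), (9), (10) and (15):
$$\sup_t\bar tY+\int_0^1\bar tP\,dt\lesssim r^2+\frac Lr\sum_Q\phi_Q^2F_{z_Q}\lesssim r^2+\frac1{C_2}\int_0^1\bar tP\,dt .$$
The implied constants do not depend on $C_2$, so the last term can be absorbed when $C_2$ is large. Therefore $\bar t[v]_z^2+D_z\lesssim L^6$ for every $z$.

The first inequality in (14) now reads $\Theta_z\lesssim L^6+L^3\Theta_z^{1/2}$. Hence $\Theta_z\lesssim L^6$. ∎

Let $\Theta=C_3L^6\ge1$ bound $\bar t\|v\|_\infty$, and put $\mu=1-25/\gamma>0$. For the rest of this subsection, take $\phi=\phi_{r,z}$ with $r=C_4L^4$ so large that $\epsilon^2\Theta\le\mu/30$. Write $\omega(z)$ for the corresponding $\omega$. Since $\omega(z)\le\sum_Q\phi_Qo_Q$, (8) gives
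$$\sup_z\omega(z)\lesssim L^4,\qquad \int\omega(z)\,dz\lesssim L^8V/h. \tag{16}$$

**Proposition 4.4.** *For $\frac12\le t\le1$ we have $\|\dot v\|_\infty\lesssim L^{13}$. If $2L\le R$, the difference $w=u'-u$ satisfies, at the same times,*
$$|w(z)|+|\nabla w(z)|\lesssim L^{-18}\omega(z).$$

*Proof.* By (10) and Young's inequality,
$$\frac d{dt}\Bigl(\bar tY+\frac{\bar t^2P}{3\Theta}\Bigr)\le2Y-\bar tP-\frac{\bar t^2Z}{6\Theta}.$$
Together with (9), this gives
$$\sup_t\frac{\bar t^2P}\Theta+\int_0^1\Bigl(Y+\bar tP+\frac{\bar t^2Z}\Theta\Bigr)dt\lesssim\omega^2. \tag{17}$$

*The second derivative.* Put $\varsigma=\dot v+v^2$, so that $\mathcal A_L(\ddot v,\psi)=-\int x\varsigma\psi$. Let $P_1=\int\phi^2x\varsigma^2$ and $Z_1=\mathcal A_L(\phi\ddot v,\phi\ddot v)$. For $t\ge\frac14$ we have $|v|\le4\Theta$. Testing with $\phi^2\dot v$ and $\phi^2\ddot v$ gives
$$\dot Z\le-P_1+16\Theta^2P+2\epsilon\sqrt{ZZ_1},$$
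$$\dot P_1\le\int\phi^2x(5v\varsigma^2-4v^3\varsigma)-Z_1\le28\Theta P_1+128\Theta^3P-Z_1 .$$
With $s=t-\frac14$, the derivative of $sZ+s^2P_1/(30\Theta)$ is therefore at most $2Z+C\Theta^2P$. By (16) and (17), on $[\frac12,1]$,
$$Z\lesssim\Theta^2\omega^2\lesssim L^{20},\qquad \int\phi^2x\dot v^2\lesssim P_1+\Theta^2P\lesssim L^{26}.$$
Now (11) with $p=\dot v$ and Proposition 4.3 give $|\dot v(z)|\lesssim L^{13}$.

*The difference.* Subtracting the two flows gives
$$\mathcal A_{2L}(\dot w,\psi)+\int(x'-x)\psi=(\mathcal A_L-\mathcal A_{2L})(v,\psi).$$
Define
$$W^2=\mathcal A_{2L}(\phi w,\phi w),\qquad W_1^2=\mathcal A_{2L}(\phi\dot w,\phi\dot w),\qquad H=\int\phi^2\mathrm{kl}(x,x'),$$
and let $\varrho=CL^{-25}\|\phi v\|_{\gamma-25,L}$. Note that
$$(x'-x)w\ge\mathrm{kl}(x,x'),\qquad \partial_t\mathrm{kl}(x,x')=v\,\mathrm{kl}(x,x')+(x'-x)\dot w .$$
Testing with $\phi^2w$ and $\phi^2\dot w$, and using (6) and (7), we obtain
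$$\frac d{dt}W^2\le-2H+2\epsilon WW_1+2\varrho W,\qquad \dot H\le\frac\Theta{\bar t}H-\frac14W_1^2+\varrho^2 .$$
Hence $E=W^2+\bar tH/\Theta$ satisfies $\dot E\le\mu E/\bar t+C\bar t\varrho^2$.

Initially $w=(\theta_{2L}-\theta_L)*\log f$, so $E(0)\lesssim L^{-2\gamma}\omega^2$. Gronwall's inequality and interpolation of Sobolev norms give
$$E(t)\lesssim L^{-50}\omega^2+\int_0^1\bar t^{\,25/\gamma}\varrho^2\,dt\lesssim L^{-50}\Bigl(\omega^2+\int_0^1\bigl(Y+\bar t\|\phi v\|_2^2\bigr)dt\Bigr).$$
Square (11) for $p=v$ and integrate it against $\phi^2$. By Proposition 4.3, the result is $\bar t\|\phi v\|_2^2\lesssim L^8Y+L^2\bar tP$. Then (17) yields $E\lesssim L^{-42}\omega^2$.

Finally, for $t\ge\frac12$, (12) and Proposition 4.3 at both levels give
$$|w(z)|+|\nabla w(z)|\lesssim L^3E^{1/2}\lesssim L^{-18}\omega(z).\qquad∎$$

We now return to the original units.

**Corollary 4.5.** *For $t\ge1$ and $h=t^{-1/(2\gamma)}$, the solution of (3) satisfies*
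$$\|u\|_\infty+h\|\nabla u\|_\infty+t\|\dot u\|_\infty\lesssim1,\qquad \|e^u-f\|_1+h\|\nabla u\|_1\lesssim hV .$$

*Proof.* Work at rescaled time $1$. At the lowest level, $1\le L<2$, (9) shows that $u-\theta_L*\log f$ and its gradient are $O(\omega(z))$. Proposition 4.3 bounds $v$ there.

By (16) and Proposition 4.4, the difference of consecutive levels is $O(L^{-14})$ in $W^{1,\infty}$ and $O(L^{-10}V/h)$ in $W^{1,1}$. The first bound holds on all of $[\frac12,1]$, where also $|\ddot w|\lesssim L^{13}$. Landau's interpolation inequality in time gives $|\dot w|\lesssim L^{-1/2}$.

Sum over the dyadic levels and add the elementary bounds for the mollification $\theta_L*\log f$ at the lowest level. Undoing the scaling proves the claims. ∎

### 4.2 The noise

Let $\xi$ be the measure $N^{-1}\sum_l\delta_{y_l}-g\,dy$, where the $y_l$ are the detections, and put $\zeta=K^*(\xi/g)$. Condition A, Sobolev embedding and interpolation give
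$$\|Kp\|_\infty\lesssim\|Kp\|_{H^2}\lesssim\|Kp\|_2^{1-3/\gamma}\qquad\text{whenever }\|p\|_1\lesssim1. \tag{18}$$

Let $\mathcal D_s$, $s=1,\frac12,\frac14,\dots$, be smooth Littlewood–Paley blocks at frequency $1/s$, with sum the identity. Put $\zeta_s=\mathcal D_s\zeta$ and $\sigma_s=N^{-1/2}s^{\gamma-1}$. Given $h$, write
$$\Pi=\sum_{s\ge h}\mathcal D_s,\qquad \eta=N^{-1/2}h^{-\gamma-1},\qquad \delta=h+\eta .$$

**Lemma 4.6.** *On an event $\Omega_N$ whose probability tends to one uniformly in $f$, the following hold:*

(a) *$\|\xi\|_{H^{-2}}\le n:=h_*^{\gamma+1}$.*

(b) *$\|\zeta_s\|_1\gtrsim\sigma_s$ for $h_*^2\le s\le h_*^{1/2}$.*

(c) *For every $h\in[h_*,1]$,*
$$h^\gamma\|\Pi\zeta\|_{H^\gamma}+h^3\|(1-\Pi)\zeta\|_{H^3}\lesssim h^{2\gamma}\delta,\qquad \|(1-\Pi)\zeta\|_\infty\lesssim h^{2\gamma}.$$

*Proof.* Part (a) follows from $\mathbb E\|\xi\|_{H^{-2}}^2\lesssim1/N$.

Write $\zeta_s(z)=\int F_s(y,z)\,\xi(dy)$. By Condition A, $\|F_s(\cdot,z)\|_2\lesssim s^{\gamma-1}$, with a matching lower bound for small $s$. By (18), $|F_s|\lesssim s^{\gamma-4}$. The Poisson moment formulas give $\mathbb E\zeta_s(z)^2\lesssim\sigma_s^2$ for all $s$, and $\mathbb E\zeta_s(z)^4\lesssim\sigma_s^4$ for $s\ge h_*^2$. In the range of (b), Hölder's inequality then gives
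$$\mathbb E\|\zeta_s\|_1\asymp\mathbb E\|\zeta_s\|_2\asymp\sigma_s.$$

Both norms are convex and $1$-Lipschitz on $L^2$. A new detection at $y$ adds $e_y=F_s(y,\cdot)/N$ to $\zeta_s$. The resulting change of either norm lies between the pairings of $e_y$ with subgradients taken before and after the addition.

The Poisson Poincaré inequality bounds a variance by the expected integral of these squared changes against the intensity. Combined with the Mecke formula [18, Theorems 18.7 and 4.1], it bounds either variance by
$$\|\mathbb E\Sigma\|+\mathbb E\|\Sigma\|,\qquad \Sigma=\sum_le_{y_l}\otimes e_{y_l}.$$
Here $\mathbb E\Sigma=N^{-1}\mathcal D_sG\mathcal D_s$ has norm $\lesssim s^2\sigma_s^2$. Moreover, for $s\ge h_*^2$,
$$\mathbb E\|\Sigma-\mathbb E\Sigma\|_{HS}^2\lesssim N^{-3}s^{4\gamma-16}\le s^4\sigma_s^4.$$
Chebyshev's inequality and a sum over dyadic scales show that $\|\zeta_s\|_1\asymp\|\zeta_s\|_2\asymp\sigma_s$ throughout the range of (b), with probability $1-O(h_*)$.

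By Markov's inequality we may also require $\|\zeta_s\|_4\le\sigma_s\log N$ for $s\ge h_*^2$, and $\|\zeta_s\|_2\le\sigma_s/s$ for $s<h_*^2$.

The first expression in (c) is bounded by a constant times
$$\sum_{s\ge h}(h/s)^\gamma\|\zeta_s\|_2+\sum_{s<h}(h/s)^3\|\zeta_s\|_2 .$$
The scales $s\le h_*^{1/2}$ contribute $O(\sigma_h)=O(h^{2\gamma}\eta)$. If $h\le h_*^{3/4}$, the other scales contribute $O(\sigma_hh_*^{1/4}\log N)$. If $h>h_*^{3/4}$, they contribute $O(\sigma_h\log N)$, and in this case $\eta\log N\lesssim h$.

Lastly, Bernstein's inequality gives $\sum_{s<h}\|\zeta_s\|_\infty\lesssim h^{-1/2}\sigma_h\log N$. This is $O(h^{2\gamma})$ by (2). ∎

From now on we work on $\Omega_N$. We take $\Omega_N$ empty for the bounded range of $N$ in which the estimates below are not yet valid.

### 4.3 The iterates follow the flow

**Proposition 4.7.** *Let $\rho_k=K(f-x^k)$. For admissible $k$ we have $\int x^k\asymp1$ and*
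$$\log x^{k+1}=\log x^k+\tau_k\bigl(G(f-x^k)+\zeta+d_k\bigr),\qquad \|\rho_k\|_2^2+\|d_k\|_{H^6}\lesssim\frac{h_k^{-4}}{t_k}.$$

*Proof.* By Lemma 4.6(a), $\bar b\asymp1$. Classical EM keeps the mass $\int x^k$ equal to $\bar b$.

In the other case of Condition C, a row step multiplies the image by $1-\lambda_ka^i$ and adds a nonnegative function of mass $\lambda_kb_i$. Along a string, the product of these multipliers is at least $1-\lambda_k\sum a^i\ge\frac12$. Averaging over the strings gives
$$(1-\tau_k)\int x^k+\frac{\tau_k\bar b}2\le\int x^{k+1}\le\Bigl(1-\frac{\tau_k}2\Bigr)\int x^k+\tau_k\bar b .$$
So all iterates and sub-iterates have mass comparable to $1$.

At every sub-iterate, $\|\pi_i\|_{C^6}\lesssim b_i+1/m$. Within a cycle the image moves by $O(\lambda_k)$ in $L^1$, which changes $\pi_i$ by $O(\lambda_kb_i)$ in $C^6$. Expanding the product along each string, as in [1, Section 5], and averaging gives
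$$x^{k+1}/x^k=1+\tau_k\pi(x^k)+e_k,\qquad \|e_k\|_{C^6}\lesssim\tau_k/t_k. \tag{19}$$
For classical EM, $e_k=0$. In both cases this ratio is bounded away from zero.

Abbreviate $x=x^k$, $\rho=\rho_k$ and $\tau=\tau_k$. Because the bins have diameter at most $1/N\le n^2$,
$$\pi(x)=K^*(\rho/Kx)+K^*(\xi/Kx)+O(n^2)\quad\text{in }C^6. \tag{20}$$
Put
$$I_k=\int\mathrm{kl}(g,Kx^k)\asymp\|\rho_k\|_2^2,\qquad \mathcal R_k=n\|\rho_k\|_{H^2}+n^2+1/t_k.$$
We claim that
$$\int\mathrm{kl}(f,x^{k+1})\le\int\mathrm{kl}(f,x^k)-\tau I_k+C\tau\mathcal R_k, \tag{21}$$
$$\mathcal L(x^k)-\mathcal L(f)=I_k+O(\mathcal R_k),\qquad \mathcal L(x^{k+1})\le\mathcal L(x^k)+C\tau/t_k^2. \tag{22}$$

To prove (21), write the ratio in (19) as $1+q+e$ with $q=\tau K^*(\rho/Kx)$. Jensen's inequality gives $\log(1+q)\ge\tau K^*\log(g/Kx)$. Hence
$$\int xq-\int f\log(1+q)\le-\tau I_k.$$
The term $e$ adds $\int(x-f)e+O\bigl(\|e\|_\infty(\|q\|_\infty+\|e\|_\infty)\bigr)$. This is $O(\tau\mathcal R_k)$, because the noise part of $\int(x-f)e$ is $-\tau\int(\rho/Kx)\,d\xi$.

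The first part of (22) follows from
$$\mathcal L(x)-\mathcal L(f)=I_k-\int\log(Kx/g)\,d\xi+O(1/N).$$
For the second, put $s=\tau\pi(x)+e_k$. The usual Jensen majorization for EM and $\log(1+s)\ge s/(1+s)$ give
$$\mathcal L(x^{k+1})-\mathcal L(x)\le\int x\bigl(s-(1+\pi)\log(1+s)\bigr)\le\int x\,\frac{s(s-\pi)}{1+s}.$$
For classical EM, $s=\pi$. Otherwise $\tau\le\frac12$, and $s(s-\pi)\le e_k^2/(2\tau)$. This proves (22).

Now fix an admissible $k$, with $h=h_k$ and $t=t_k$. By (18), $\|\rho_j\|_{H^2}\lesssim h^{-3}\|\rho_j\|_2+h^{\gamma-3}$. Since $n\le h^{\gamma+1}$, for any fixed $c>0$,
$$\mathcal R_j\le cI_j+C_c\bigl(h^{-4}/t+1/t_j\bigr).$$
Summing (21) gives $\sum_{j<k}\tau_jI_j\lesssim h^{-4}$. If $t\ge4$, some $j<k$ with $t_j\ge t/2$ therefore has $I_j\lesssim h^{-4}/t$. By (22), this bound propagates to
$$I_k+\mathcal R_k\lesssim h^{-4}/t.$$
For $t<4$ the same bound is trivial.

Finally, take logarithms in (19) and replace $Kx$ by $g$ in (20). The total error in $C^6$ is $O(\tau(I_k+\mathcal R_k))$. ∎

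Let $\Psi(w)=e^w-1-w$. We shall use the elementary bound
$$|w|+|e^w-1|\lesssim\Psi(w)+\Psi(w)^{1/2}. \tag{23}$$

**Proposition 4.8.** *Let $k$ be admissible, $h=h_k$, and $w=\log x^k-u(t_k)$. Then*
$$\int\Psi(w)\lesssim\delta^2,\qquad \|\nabla w\|_\infty\lesssim\delta^2h^{-3}.$$
*Moreover, both $\|w\|_1$ and $h\|\nabla w\|_1$ lie between $c\eta-Ch$ and $C\delta$.*

*Proof.* Write $t=t_k$, $X_j=e^{u(t_j)}$, $w_j=\log x^j-u(t_j)$ and $p_j=x^j-X_j$. By Proposition 4.7 and Corollary 4.5,
$$w_{j+1}=w_j-\tau_jGp_j+\tau_j\varphi_j,\qquad \|\varphi_j-\zeta\|_{H^6}\lesssim h^{-4}\nu_j,$$
where $\nu_j=(t_j/t)^{2/\gamma}/t_j$. For $j\le k$ we have $\nu_j\ge1/t$, and $\sum_{j<k}\tau_j\nu_j\lesssim1$. The energy identity for (3) gives $\|w_0\|_{H^\gamma}\lesssim1$.

If $h$ is bounded below, then $w$ is bounded in $H^6$ and all claims are immediate. We therefore assume that $h$ is small.

Split $\varphi_j$ into $\varphi_j^\flat=\Pi\varphi_j$ and $\varphi_j^\sharp=(1-\Pi)\varphi_j$. Lemma 4.6(c) gives
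$$h^\gamma\|\varphi_j^\flat\|_{H^\gamma}+\|\varphi_j^\sharp\|_2+h^3\|\varphi_j^\sharp\|_{H^3}\lesssim\delta\nu_j,\qquad \|\varphi_j^\sharp\|_\infty\lesssim\nu_j. \tag{24}$$
Define
$$q_j=\sum_{i<j}\tau_i\varphi_i^\sharp,\quad \tilde w_j=w_j-q_j,\quad H_j=\int X_j\Psi(w_j),\quad U_j=\langle Gp_j,p_j\rangle.$$
Since $\mathcal A(\dot u,\dot u)=\int(f-e^u)\dot u\lesssim1/t_j$ at time $t_j$, Proposition 4.7 gives $U_j\lesssim h^{-4}\nu_j$.

*An estimate on average.* Convexity of $\Psi$ and (24) give
$$\int p_j\tilde w_j\ge H_j-\int X_j\Psi(q_j)\ge H_j-C\delta^2.$$
Expanding the square in the norm of $\mathcal A$, we obtain
$$\|\tilde w_{j+1}\|^2\le\|\tilde w_j\|^2-2\tau_jH_j+C\tau_j\delta^2+2\tau_j\|\tilde w_j\|\|\varphi_j^\flat\|+2\tau_j^2\bigl(U_j+\|\varphi_j^\flat\|^2\bigr).$$
By (24), $\sum_{j<k}\tau_j\|\varphi_j^\flat\|\lesssim t^{1/2}\delta$. Summation therefore yields
$$\max_{j\le k}\|\tilde w_j\|_{H^\gamma}^2+\sum_{j<k}\tau_jH_j\lesssim t\delta^2. \tag{25}$$

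*The last iterate.* Suppose $t/2\le t_j<t$, and put $s_j=w_{j+1}-w_j$. The bound on $\dot u$ in Corollary 4.5 gives
$$H_{j+1}\le e^{C\tau_j/t}\Bigl(H_j+\int p_js_j+\int x^j\Psi(s_j)\Bigr).$$
By (23) and (24),
$$\int p_j\varphi_j^\flat\le\tfrac14U_j+\frac{C\delta^2}t,\qquad \int p_j\varphi_j^\sharp\lesssim\frac{H_j+\delta^2}t,\qquad \|\varphi_j\|_\infty^2\lesssim\frac{\delta^2}t .$$
Jensen's inequality gives $\int x^j(Gp_j)^2\le\|Kx^j/g\|_\infty U_j$. As $h\to0$, both $\|s_j\|_\infty$ and $\|Kx^j/g-1\|_\infty$ tend to zero uniformly. Hence, for small $h$,
$$\int x^j\Psi(s_j)\le\tfrac34\tau_jU_j+C\tau_j\delta^2/t.$$
Since $\int p_js_j=-\tau_jU_j+\tau_j\int p_j\varphi_j$, these estimates combine to
$$H_{j+1}\le(1+C\tau_j/t)H_j+C\tau_j\delta^2/t.$$
By (25), some such $j$ has $H_j\lesssim\delta^2$. Thus $H_k\lesssim\delta^2$.

*Upper bounds.* By (23), $\|w\|_1\lesssim\delta$. The part of $w$ where $|w|\le1$ is $O(\delta)$ in $L^2$, and the rest is $O(\delta^2)$ in $L^1$. Young's convolution inequality gives
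$$h\|\nabla\Pi w\|_1\lesssim\delta,\qquad \|\nabla\Pi w\|_\infty\lesssim\delta h^{-2}+\delta^2h^{-3}.$$
By (24) and (25), $h^3\|(1-\Pi)w\|_{H^3}\lesssim\delta$, which gives the same bounds for $(1-\Pi)w$. As $\delta\ge h$, the stated upper bounds follow.

*Lower bounds.* We may assume $\eta\ge h$. Let $s$ be dyadic and comparable to $h/M_1$, where $M_1$ is a large constant. Lemma 4.6(b) applies at this scale. From $w=\tilde w_k+q_k$ and (25),
$$\|\mathcal D_sw\|_1\ge(t-1)\|\zeta_s\|_1-C(s/h)^\gamma\delta-Ch^2\ge cM_1^{1-\gamma}\eta-CM_1^{-\gamma}\delta-Ch^2 .$$
Fix $M_1$ so that the right side is at least $c'\eta-C'h$. Since $\|\mathcal D_sw\|_1\lesssim\min(\|w\|_1,h\|\nabla w\|_1)$, the proof is complete. ∎

### 4.4 The main result

**Theorem 4.9.** *Assume the model of Section 2, including (1) and Conditions A and B, and run Algorithm 3.1 under Condition C. With probability tending to one as $N\to\infty$, uniformly in $f$, statements (i)–(iii) hold for all choices of strings. The constant $C$ depends only on the scanner, $\Gamma$ and $S$.*

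(i) *For every admissible $k$,*
$$\|x^k-f\|_1+J_k\le C\bigl((1+V)h_k+\eta_k\bigr),\qquad \|x^k-f\|_1\le C(J_k+Vh_k).$$

(ii) *The selected iterate satisfies*
$$\|x^{\hat k}-f\|_1\le C(1+V)^2N^{-1/(2\gamma+4)}.$$
*For $N\ge N_0(f)$, the factor $(1+V)^2$ can be replaced by $(1+V)^{(\gamma+1)/(\gamma+2)}$.*

(iii) *If the jump set of $f$ has positive length, there is $c_f>0$, independent of $N$ and $k$, such that*
$$c_fJ_k\le\|x^k-f\|_1\le C(1+V)J_k$$
*for every admissible $k$. The error of $x^{\hat k}$ is therefore within a constant factor, depending on $f$, of the best admissible error.*

*The rate in (ii) is optimal:*

(iv) *There is $c>0$ such that, for each $V_0\ge1$ and all large $N$, every estimator $\hat f$ satisfies*
$$\sup_f\ \mathbb P_f\Bigl(\|\hat f-f\|_1\ge c\,V_0^{\frac{\gamma+1}{\gamma+2}}N^{-\frac1{2\gamma+4}}\Bigr)\ge\frac12,$$
*where the supremum is over images satisfying (1) with $V\le V_0$.*

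*Proof.* (i) Write $x=x^k=Xe^w$, with $X=e^{u(t_k)}$. Proposition 4.8 and (23) give $\|x-X\|_1\lesssim\delta$. Corollary 4.5 then gives $\|x-f\|_1\lesssim hV+\delta$.

On the set $\{|w|>1\}$ we have $1+x\lesssim\Psi(w)$. Using (2),
$$\int_{|w|>1}(1+x)|\nabla w|\lesssim\frac{\delta^4}{h^3}\lesssim h+h_*^{1/4}\frac\eta h. \tag{26}$$
Consequently,
$$TV(x)\le\int X|\nabla u|+\|x-X\|_1\|\nabla u\|_\infty+\int x|\nabla w|\lesssim V+\frac\delta h .$$
This proves the first inequality.

On $\{|w|\le1\}$ we have $x\asymp1$. Hence $\int_{|w|\le1}|\nabla w|\lesssim TV(x)+V$. Combining this with (26) and the lower bound of Proposition 4.8 gives, for large $N$,
$$\eta_k\lesssim J_k+Vh_k.$$
The second inequality follows.

(ii) Since $t_{k+1}\le2t_k$, some admissible $k$ has $h_k\asymp N^{-1/(2\gamma+4)}$. By (i), $J_{\hat k}\lesssim(1+V)N^{-1/(2\gamma+4)}$. Also $h_{\hat k}\le J_{\hat k}$, so (i) proves the first bound.

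That bound and lower semicontinuity of TV imply $TV(x^{\hat k})\ge V/2$ for $N\ge N_0(f)$. Then $Vh_{\hat k}\le2J_{\hat k}$, and so $\|x^{\hat k}-f\|_1\lesssim J_{\hat k}$. Compare $\hat k$ with an index at which $h_k\asymp((1+V)^2N)^{-1/(2\gamma+4)}$. Such an index is admissible for large $N$, and it gives the second bound.

(iii) Only the lower bound remains. We have $\|w\|_1\lesssim\|x-X\|_1+\delta^2$. Proposition 4.8 therefore gives
$$\eta\lesssim\|x-f\|_1+(1+V)h.$$
Together with (i), this settles the case $\eta\ge C'(1+V)h$ for a large constant $C'$.

In the remaining case, $\|\nabla\log x\|_\infty\le C_f/h$. Clipping $x$ to $[\Gamma^{-1},\Gamma]$ does not increase its error, and it produces a function $p$ with Lipschitz constant at most $D=C_f'/h$.

By slicing of BV functions [19, Theorem 3.108], $f$ has a jump on a positive-measure set of parallel lines. Passing to a subset of positive measure, we find $\alpha,r>0$ such that each of these lines has a point $s_0$ with
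$$|f(s_0+s)-f(s_0-s)|\ge2\alpha\quad\text{for almost every }s\in(0,r).$$
For $s<\min(r,\alpha/(2D))$, the errors of $p$ at $s_0\pm s$ sum to at least $\alpha$. Integration gives $\|x-f\|_1\ge c_f'h$. Since $J_k\lesssim(1+V)h$ in this case, (iii) follows.

(iv) This is the standard hypercube argument. Take $h\asymp(NV_0^2)^{-1/(2\gamma+4)}$ with $1/h$ an integer. Let $\psi=\Delta^j\psi_0\ne0$, where $2j\ge\gamma$ and $\psi_0$ is smooth and supported inside the centred unit square. For squares $Q$ of side $h$ and $\varepsilon_Q\in\{0,1\}$, set
$$f_\varepsilon=1+c_1V_0h\sum_Q\varepsilon_Q\,\psi\Bigl(\frac{\cdot-z_Q}h\Bigr).$$
These images belong to the class when $c_1$ is small and $N$ is large. Interpolation between $L^2$ and $H^{-2j}$ gives $\|f_\varepsilon-1\|_{H^{-\gamma}}\lesssim c_1V_0h^{\gamma+1}$. The divergence of the corresponding Poisson law from that of the image $1$ is therefore
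$$N\int\mathrm{kl}(Kf_\varepsilon,K1)\lesssim c_1^2NV_0^2h^{2\gamma+2}\asymp c_1^2h^{-2}.$$
The Varshamov–Gilbert lemma supplies $e^{ch^{-2}}$ such images at mutual $L^1$ distance $\gtrsim c_1V_0h$. For small $c_1$, Fano's inequality [20, Chapter 2] shows that every test between them has worst-case error probability at least $\frac12$. This proves (iv). ∎

## 5. Scanners covered by the theory

Let $\Lambda=(1-\rho_0^2\Delta)^{1/2}$ with $\rho_0>0$. The Matérn blur $\Lambda^{-\beta}$, for an even integer $\beta\ge4$, has a strictly positive kernel of class $C^{\beta-3}$. We consider two models.

**Planar imaging.** Here $K=\Lambda^{-\beta}$, and the angle is a dummy variable.

**Time-of-flight tomography.** Following the form of the model in [21], let
$$Kp(\alpha,y)=\int\chi(s)\,(\Lambda^{-\beta}p)(y+se_\alpha)\,ds,\qquad e_\alpha=(\cos2\pi\alpha,\sin2\pi\alpha).$$
The profile $\chi\ge0$ is smooth, compactly supported, and has integral one.

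**Proposition 5.1.** *Conditions A and B hold for planar imaging with even $\beta\ge26$ and $\gamma=\beta$. There is an absolute constant $\beta_0$ such that they hold for time-of-flight tomography with even $\beta\ge\beta_0$ and $\gamma=\beta+\frac12$.*

*Proof.* For planar imaging, Condition A is immediate. The form $\mathcal A(p,q)=\int g\,\Lambda^\beta p\,\Lambda^\beta q$ is local. For $L<1$, take $\mathcal A_L(p,q)=\mathcal A(p,q)+L^{-2\gamma}\int pq$.

For tomography, Condition A follows from
$$\int|\hat\chi(e_\alpha\cdot l)|^2\,d\alpha\asymp(1+|l|)^{-1}.$$
Moreover $G=\Lambda^{-\beta}B\Lambda^{-\beta}$, where $\langle Bp,p\rangle\asymp\|p\|_{H^{-1/2}}^2$ and
$$Bp(z)=\iint b(z,s,\alpha)\,p(z+se_\alpha)\,ds\,d\alpha,\qquad b(z,s,\alpha)=\int\frac{\chi(s')\chi(s'+s)}{g(\alpha,z-s'e_\alpha)}\,ds'.$$

Suppose first that $g$ is smooth. An operator of this form is pseudodifferential of order $-1$, and it is elliptic because $b(z,0,\alpha)\ge c>0$; see [22]. Therefore $W=\Lambda^{26}B^{-1}\Lambda^{26}$ has order $53$. Off the diagonal, its kernel satisfies
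$$|W(z,z')|\le C\operatorname{dist}(z,z')^{-55}.$$

This bound uses only finitely many steps of the parametrix construction and the coercivity of $B$. Its constant thus depends on $g$ only through $\min g$ and $\|g\|_{C^{M_0}}$, for an absolute integer $M_0$. The bound extends to $g\in C^{M_0}$ by mollification, since $B^{-1}$ depends continuously on $g$ in the uniform norm. If $\beta\ge\max(26,M_0+3)$, it holds uniformly over the images (1).

For $L<1$, let $W_L$ be the part of $W$ whose kernel is supported in $\operatorname{dist}(z,z')>L$. Schur's test gives $\|W_L\|_{L^2\to L^2}\lesssim L^{-53}$. Define
$$\mathcal A_L(p,q)=\bigl\langle(W-W_L)\Lambda^{\beta-26}p,\Lambda^{\beta-26}q\bigr\rangle+C'L^{-53}\bigl\langle(L^{-2}-\Delta)^{\beta-26}p,q\bigr\rangle .$$
This form has range $L$, because $\Lambda^{\beta-26}$ is a differential operator. For large $C'$ it is comparable to $\|\cdot\|_{\gamma,L}^2$. Its difference from $\mathcal A$ is at most
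$$CL^{-53}\|p\|_{\beta-26,L}\|q\|_{\beta-26,L}\le CL^{-25}\|p\|_{\gamma-25,L}\|q\|_{\gamma,L}.\qquad∎$$

## 6. Conclusions

Under Conditions A–C, unpenalized EM, RAMLA and SAEM reconstruct positive BV images at the minimax $L^1$ rate. For images with an edge, their total variation yields a two-sided estimate of the error throughout the search window. This gives a rigorous basis for the use of TV in [1] and supplies a stopping rule of the kind proposed there.

The threshold $\gamma>25$ comes from crude exponents in Section 4.1, and we do not expect it to be necessary. Images that vanish on a region, bounded fields of view, the unblurred Radon transform, and the large relaxations used in the experiments of [1] are not covered. Our bounds are the same for every number of strings, so they do not explain the differences between string counts observed in those experiments.
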